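# The Cost of Linear Interpolation on Quasi-Monte Carlo Discretizations

Claude

*Autonomous unpublished manuscript*

## Abstract

When a discretization invariant network turns samples back into a field, it should not inflate the variation that controls its later integration errors. We ask how well a linear layer can do this on the point sets such networks use, measuring variation by the $L^p$ norms of mixed derivatives. On the $N$-point Fibonacci lattice, the best linear interpolator inflates variation by $\exp(\Theta(\sqrt{\log N}))$ for every $p\ne2$. For finite $p\neq 2$ the lower bound also holds on planar scrambled Sobol points, where it is sharp at $p=1$. Independent random points do much better when $1<p<\infty$, with polylogarithmic inflation. It follows that Whitney's linear extension problem for first-order Sobolev spaces of dominating mixed smoothness has a positive answer only at $p=2$.

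**Keywords:** Neural fields, quasi-Monte Carlo, linear extension operators, mixed smoothness

## 1. Introduction

NF-Nets (Anonymous, 2022; Wang and Golland, 2023) process a neural field by sampling it and integrating numerically. The error of a layer is bounded by the variation of its input times the discrepancy of the sample points. This favors quasi-Monte Carlo (QMC) points, and the original image experiments use a scrambled Sobol sequence.

However, a network that outputs or upsamples a field must also pass from samples to functions. The universality argument for NF-Nets calls for an interpolator that stays within a class of bounded variation, and its construction is left open (Anonymous, 2022, remark after Definition 9). The usual candidates, such as nearest neighbors, splines and convolutions, are linear in the samples. How much variation must a linear interpolator add? And are the point sets that are good for integration also good for this step?

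In this paper we determine the answer on good planar lattices, up to the constant in the exponent. The unavoidable inflation exceeds every power of $\log N$, is smaller than every power of $N$, and is attained by a short stack of convolutions. Sobol points obey the same lower bound. For $1<p<\infty$ the obstruction comes from the group structure of these sets, and plain Monte Carlo points avoid it.

## 2. Principles of Linear Interpolation

In this section we define the inflation of an interpolator and state our bounds for three types of discretization.

### 2.1. Preliminaries

Fields are continuous functions on the torus $\mathbb T^d=[0,1)^d$, $d\ge2$. For $1\le p\le\infty$, let $W_p$ be the space of fields with finite *variation*

$$V_p(f)=\sum_{\alpha\in\{0,1\}^d}\|\partial^\alpha f\|_{L^p}.$$

This is the Sobolev space of dominating mixed smoothness one. The norm $V_1$ is equivalent to the variation of Brandolini et al. (2013) used for NF-Nets, and to the Hardy–Krause variation plus the supremum norm. We use complex scalars; passing to real scalars changes the quantity $\lambda_p$ below by at most a factor of two.

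For a set $X$ of $N$ points, write $Rf=f|_X$ and $m=\lceil\log_2N\rceil$. Norms $\|v\|_p$ and inner products on $X$ use the uniform probability measure. Positive constants $c,C$ may change between lines and depend only on $p$, $d$ and the lattice constant $c_0$ below. We assume throughout that $N$ is sufficiently large.

**Definition 1** *An interpolator is a map $E:\mathbb C^X\to W_p$ with $RE=I$. Its inflation is $\sup_{f\ne0}V_p(ERf)/V_p(f)$. We write $\lambda_p(X)$ for the infimum of the inflation over linear interpolators.*

**Proposition 2** *For every $X$ and $\delta>0$, some continuous piecewise linear interpolator has inflation at most $1+\delta$. Moreover, $\lambda_2(X)\le2^{d/2}$.*

Both facts are standard. Give $\mathbb C^X$ the quotient norm of $V_p$, and take a simplicial polytope that contains the unit ball and lies in the open ball of radius $1+\delta$. Interpolate each vertex with variation at most $1+\delta$, then extend linearly on the cone over each facet. For $p=2$, use minimum-norm interpolation in the Hilbert norm $(\sum_\alpha\|\partial^\alpha f\|_2^2)^{1/2}$.

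### 2.2. Inflation under QMC and Monte Carlo Sampling

A *good lattice* is a set $X=\{(j/N,\,ja/N):0\le j<N\}\subset\mathbb T^2$, with $a$ an integer, such that

$$j\cdot\operatorname{dist}(ja/N,\mathbb Z)\ge c_0\qquad(0<j<N).\tag{1}$$

Consecutive Fibonacci numbers $a<N$ satisfy (1) with $c_0=1/3$.

A *Sobol net* consists of the first $N=2^m$ points of the planar Sobol sequence, with or without scrambling. A scrambling is a random coordinatewise map that permutes the dyadic intervals of each length and makes each point uniform on the square, as in Owen (1995). Statements about random point sets hold with probability $1-O(1/\log N)$.

The following theorems are proved in Appendix C.

**Theorem 3 (Lattices)** *Let $X$ be a good lattice and $p\in[1,\infty]\setminus\{2\}$. Then*

$$e^{c\sqrt{\log N}}\le\lambda_p(X)\le e^{C\sqrt{\log N}}.$$

**Theorem 4 (Sobol Nets)** *Let $X$ be a Sobol net and $p\in[1,\infty)\setminus\{2\}$. Then $\lambda_p(X)\ge e^{c\sqrt{\log N}}$. Moreover, $\lambda_1(X)\le e^{C\sqrt{\log N}}$.*

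**Theorem 5 (Monte Carlo Points)** *Let $X$ consist of $N$ independent uniform points in $\mathbb T^d$. Then $\lambda_p(X)\le(\log N)^C$ for $1<p<\infty$, while*

$$e^{c\sqrt{\log N}}\le\lambda_1(X)\le e^{C\sqrt{\log N\log\log N}}.$$

**Corollary 6** *For $d\ge2$, the supremum of $\lambda_p(X)$ over finite $X\subset\mathbb T^d$ is finite if and only if $p=2$.*

For $d=2$ this follows from Proposition 2 and Theorem 3. For $d>2$, place a good lattice in a coordinate plane. Restriction to that plane and constant extension from it are both bounded in $V_p$.

**Remark 7** *The lower bounds also apply to approximate interpolation. Suppose a linear map $E$ satisfies $V_p(ERf)\le\lambda V_p(f)$ and $\|RERf-Rf\|_p\le\lambda V_p(f)/N$. With $L$ from Lemma 9, the interpolator $E+L(I-RE)$ has inflation at most $m^C\lambda$.*

## 3. Design of the Interpolator

On a good lattice, Algorithm 1 attains the upper bound. For $r\in\mathbb N_0^2$, let $L_r$ convolve the samples with a low-pass kernel of widths $2^{-r_1}\times2^{-r_2}$ (Appendix C.1). Let $L$ place a narrow bump at each sample point (Lemma 9). Write $|r|$ for the sum of the entries of $r$, and let $C_0$ be a suitable constant.

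> **Algorithm 1** Coarse-to-fine interpolation
>
> **Input:** samples $v$. Set $f\leftarrow0$ and $\ell\leftarrow\lceil\sqrt m\rceil$.
>
> **For** $r\in(\ell\mathbb N_0)^2$ with $|r|\le m-C_0$, in order of increasing $|r|$, **do**
> - $g\leftarrow L_rv$
> - $f\leftarrow f+g$ and $v\leftarrow v-Rg$
>
> **Output:** $f+Lv$

This is a linear residual network with $O(\log N)$ convolutions. The stride $\ell$ balances two losses. Rounding scales to multiples of $\ell$ costs a factor $2^{2\ell}$, and the successive subtractions cost $C^{m/\ell}$.

## 4. Comparison of Discretizations

Table 1 collects the results. For $1<p<\infty$ and $p\ne2$, the ranking by discrepancy is reversed: Monte Carlo points beat both QMC constructions by more than any power of $\log N$. This advantage disappears at $p=1$, where a second, geometric obstruction applies (Appendix C.4).

**Table 1:** Optimal inflation of linear interpolation.

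| Discretization | $p=1$ | $1<p<\infty$, $p\ne2$ | $p=2$ |
|---|---|---|---|
| Good lattice | $e^{\Theta(\sqrt{\log N})}$ | $e^{\Theta(\sqrt{\log N})}$ | $O(1)$ |
| Sobol net | $e^{\Theta(\sqrt{\log N})}$ | $e^{\Omega(\sqrt{\log N})}$ | $O(1)$ |
| Monte Carlo, any $d\ge2$ | $e^{(\log N)^{1/2+o(1)}}$ | $(\log N)^{O(1)}$ | $O(1)$ |

## Appendix

Appendix A reviews earlier work. Appendix B gathers the estimates shared by the three discretizations. Appendix C proves the theorems, and Appendix D lists what remains open.

## Appendix A. Related Work

**Linear extension operators** Asking whether $\lambda_p(X)$ is uniformly bounded is Whitney's linear extension problem for $W_p$. For isotropic Sobolev spaces with $p>d$, the answer is positive (Fefferman et al., 2014). For the planar second-order problem, see also Carruth and Israel (2023) and *Planar Sobolev Extension and Trace* (arXiv:2612.16956). The negative results we know concern endpoint spaces (Peetre, 1979; Chikalov, 2026), whereas Corollary 6 includes reflexive ones. General Banach space theory gives $\lambda_p(X)\le CN^{|1/p-1/2|}$ (Lewis, 1978). We know of no earlier subpolynomial upper bound, or unbounded lower bound, for the point sets in Table 1. The first part of Proposition 2 is a finite-dimensional form of the selection theorem of Bartle and Graves (1952).

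**Recovery from samples** Sampling recovery measures the error of a reconstruction in a weaker norm, while we measure its size in the original norm. Aliasing makes lattices poor for recovery even at $p=2$ (Byrenheid et al., 2017), where their inflation is bounded, so the two phenomena differ. Our filters $L_r$ rely on the exactness of Fibonacci lattices on rectangular frequency sets, as in Temlyakov (2018). Our Monte Carlo interpolator adapts the least squares method of Cohen et al. (2013) and Krieg and Ullrich (2021). For recent work on recovery in $L^p$, see Käßemodel et al. (2026).

**Lower bound techniques** Averaging an operator over a group is classical (Rudin, 1962). So are the near-independence of lacunary dilates and the fact that subtracting the mean has norm above one on $L^p$ for $p\ne2$ (Franchetti, 1990). We show that any linear interpolator on a good lattice or Sobol net approximately contains a tensor power of this operator of order $\sqrt{\log N}$. The doubling argument in Appendix C.4 is an analytic version of distance bounds for product and graph codes (Tanner, 1981).

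## Appendix B. Point Sets and Multiscale Estimates

A dyadic box has *shape* $q\in\mathbb N_0^d$ if its side lengths are $2^{-q_i}$, and its *level* is $|q|$. Let $\kappa$ be the largest number of points of $X$ in a dyadic box of level $m$.

**Lattices** By (1), a box of area less than $c_0/N$ holds at most one point, so $\kappa\le C$. The lattice is a cyclic group with characters $\chi_\xi(x)=e^{2\pi i\xi x_1}$, $\xi\in\mathbb Z/N\mathbb Z$. The exponential $e_k(x)=e^{2\pi ik\cdot x}$ restricts to $\chi_{k_1+ak_2}$. Writing $\bar t=\max(1,|t|)$, condition (1) gives

$$k\ne0,\quad k_1+ak_2\equiv0\pmod N\quad\Longrightarrow\quad\bar k_1\bar k_2\ge c_0N.\tag{2}$$

**Sobol nets** The unscrambled set is a digital $(0,m,2)$-net in base two (Niederreiter, 1992). This means that the first $m$ digits of its two coordinates are linear forms $\beta_i,\beta_i'$ on $\mathbb F_2^m$, and that $\beta_1,\dots,\beta_i,\beta'_1,\dots,\beta'_{m-i}$ are independent for every $i$.

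Let $z_i$ span the line $\operatorname{span}(\beta_1,\dots,\beta_i)\cap\operatorname{span}(\beta'_1,\dots,\beta'_{m-i+1})$. By independence, $z_1,\dots,z_i$ span the same space as $\beta_1,\dots,\beta_i$, and $z_{m-j+1},\dots,z_m$ span the same space as $\beta'_1,\dots,\beta'_j$. These coordinates identify $X$ with $\mathbb F_2^m$ so that, for $i+j\le m$:

> Two points share a dyadic box of shape $(i,j)$ exactly when their first $i$ and last $j$ coordinates agree.

Scrambling preserves this description. Each dyadic box of level at most $m$ therefore holds exactly its share of the points, and $\kappa=1$.

**Monte Carlo points** A box of level $m$ holds at least $m$ points with probability at most $1/m!$. A union bound gives $\kappa\le m$ with the required probability.

**Filters** We use two families of univariate operators $P_0,\dots,P_m$.

- The *Haar* filter $P_j$ averages over dyadic intervals of length $2^{-j}$.
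- The *smooth* filter $P_j$ has Fourier multiplier $\varphi(k/2^j)$. Here $\varphi$ is real, smooth and even, equals one on $[-1,1]$, and vanishes outside $(-2,2)$.

In both cases put $P_{-1}=0$, $P_{m+1}=I$ and $\Delta_j=P_j-P_{j-1}$. Denote tensor products by $P_q$ and $\Delta_q$. Then $f=\sum_q\Delta_qf$ pointwise, with $q\in\{0,\dots,m+1\}^d$. Define

$$\Phi_q(t)=\prod_{i=1}^d2^{q_i}\bigl(1+2^{q_i}\operatorname{dist}(t_i,\mathbb Z)\bigr)^{-2}.$$

For $|q|\le m$, the kernels of the smooth $P_q$ and $\Delta_q$ are bounded by $C\Phi_q$. Their derivatives $\partial^\alpha$, $\alpha\in\{0,1\}^d$, are bounded by $C2^{|q|}\Phi_q$. We repeatedly use Schur's test: if the absolute integrals of a kernel in each variable are at most $K$, its operator has norm at most $K$ on every $L^p$.

**Lemma 8** *For all $q$ and $y$,*

$$\int\Phi_q\le C,\qquad\frac1N\sum_{x\in X}\Phi_q(x-y)\le C\kappa\max(1,2^{|q|-m}).\tag{3}$$

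*For either family of filters and $1\le p\le\infty$,*

$$\|R\Delta_qf\|_p\le C\kappa\,2^{-\min(|q|,m)}\,V_p(f).\tag{4}$$

**Proof** The integral bound is immediate. A dyadic box of shape $q$ holds at most $\kappa\max(1,2^{m-|q|})$ points. The suprema of $\Phi_q(\cdot-y)$ over these boxes sum to at most $C2^{|q|}$. This proves (3).

In one variable, $g(x)-P_jg(x)$ is a weighted average of differences $g(x)-g(y)$. Writing each difference as an integral of $g'$ represents $I-P_j$ by a kernel acting on $g'$ and bounded by $C2^{-j}\Phi_j$. The same then holds for $\Delta_j$, $j\ge1$, while $\Delta_0$ has a bounded kernel acting on $g$. Taking tensor products gives

$$|\Delta_qf|\le C2^{-|q|}\,\Phi_q*|\partial^\alpha f|,\qquad\alpha_i=\min(q_i,1).$$

Schur's test and (3) now give (4). ∎

**Lemma 9** *Each of the three discretizations admits a linear interpolator $L$ with $V_p(Lv)\le m^CN\|v\|_p$.*

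**Proof** Suppose each $x\in X$ is the center of a box whose interior contains no other point of $X$. Suppose also that these boxes have $O(m)$ different shapes and volumes between $m^{-C}/N$ and $1/N$. Let $\psi_x$ be a tensor product bump with $\psi_x(x)=1$, supported in the concentric box with half the side lengths. Bumps of equal shape have essentially disjoint supports, and $|\partial^\alpha\psi_x|\le m^CN$. Summing over shapes shows that $Lv=\sum_xv(x)\psi_x$ has the stated bound.

It remains to find the boxes. For lattices and unscrambled nets the first coordinates are the distinct multiples of $1/N$, so vertical strips suffice. In the random cases, fix $x$ and put $g=\lceil\log_2m\rceil$. We bound the probability of failure at $x$ by

$$2^{-J-1}\sum_{k\ge1}\binom J{k-1}\theta^k=2^{-J-1}\theta(1+\theta)^J,\tag{5}$$

where $m\le J\le2m$ and $\theta\le8/m$. This is $O(1/(mN))$, so a union bound over $x$ finishes the proof.

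*Monte Carlo points.* Let $J=m+g$. For $0\le j\le J$, let $B_j$ be centered at $x$ with side lengths $2^{-j},2^{j-J},1,\dots,1$. Any other point lies in $B_j$ for an interval of indices $j$. If all $B_j$ are occupied, then $\{0,\dots,J\}$ splits into some number $k$ of intervals, each served by a different point. The intersection of $w$ consecutive boxes has volume $2^{1-J-w}$. Summing over partitions and choices of points gives (5) with $\theta=N2^{1-J}$.

*Scrambled nets.* Let $J=m$. Say that the first coordinate *blocks* $j\in\{0,\dots,m\}$ if digits $j+1,\dots,j+g$ of $x_1$ are equal. Say that the second blocks $j$ if digits $m-j+1,\dots,m-j+g$ of $x_2$ are equal. If $j$ is unblocked, the centered box with sides $2^{-j-g}$ and $2^{j-m-g}$ lies in a dyadic box of level $m$, and we are done.

Otherwise, partition $\{0,\dots,m\}$ into some number $k$ of intervals, each contained in a different maximal interval blocked by one coordinate. An interval of length $w$ forces $w+g-2$ equalities between adjacent digits. Different maximal intervals force disjoint sets of equalities, since an overlap would merge them. Because $x$ is uniform, these equalities are independent and each has probability $1/2$. Allowing two choices of coordinate per interval gives (5) with $\theta=2^{3-g}$. ∎

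## Appendix C. Proofs

### C.1. Upper Bounds in Theorems 3 and 4

We first specify linear maps $L_r:\mathbb C^X\to W_p$ for $|r|\le n:=m-C_0$. With $Z_r=RL_r$, they will satisfy:

1. The $Z_r$ commute, $\|Z_r\|_{p\to p}\le C$, and $V_p(L_rv)\le C2^{|r|}\|v\|_p$.
2. If $s_1>r_1$, $s_2>r_2$ and $|s|\le n$, then $Z_sZ_r=Z_r$ and $Z_sR\Delta_r=R\Delta_r$.

*Lattices.* Use smooth filters. Let $K_r$ be the kernel of $P_r$ and set $L_rv=N^{-1}\sum_{y\in X}v(y)K_r(\cdot-y)$. The $Z_r$ are convolutions on the group $X$, so property 1 follows from (3). Choose $C_0$ with $9\cdot2^n<c_0N$. If $|k_i|\le2^{s_i}$ for both $i$, then (2) shows that no other frequency of $K_s$ has the same restriction to $X$ as $e_k$. Hence $L_sRe_k=e_k$. The ranges of $L_r$ and $\Delta_r$ involve only such frequencies, which gives property 2.

*Sobol nets, $p=1$.* Use Haar filters and $C_0=0$. Let $Z_r$ average over the points in each box of shape $r$. This is a convolution on $\mathbb F_2^m$ of norm one, and property 2 is clear. For any finite $X$ and any box $B\subset\mathbb T^d$, a product of sufficiently steep trapezoids gives a function $\psi_B$ with

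$$R\psi_B=1_{B\cap X},\qquad V_1(\psi_B)\le3^d.\tag{6}$$

Put $L_rv=\sum_B(Z_rv)|_B\,\psi_B$, summing over boxes of shape $r$. The absolute values of the coefficients sum to at most $2^{|r|}\|v\|_1$, which gives property 1.

**Proof of the upper bounds** Let $\prec$ be the order in which Algorithm 1 visits the shapes. Put $\Pi_r=\prod_{s\prec r}(I-Z_s)$, and let $\Pi_*$ be the product over all visited shapes. The algorithm computes

$$E=\sum_rL_r\Pi_r+L\Pi_*,$$

and $RE=I$ by telescoping.

By property 2, $(I-Z_s)(I-Z_{s+(\ell,\ell)})=I-Z_{s+(\ell,\ell)}$. Working upward from the lowest level, we may therefore delete every factor of $\Pi_r$ with $|s|<|r|-2\ell$. Likewise we may delete every factor of $\Pi_*$ with $|s|\le n-2\ell$. At most $3(m/\ell+1)$ factors remain, so all these products have norm at most $C^{m/\ell}$.

Fix $f$ and $q$, and let $v_q=R\Delta_qf$. Let $s_i$ be the least multiple of $\ell$ exceeding $q_i$, so that $|s|\le|q|+2\ell$.

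- If $|s|\le n$, then $(I-Z_s)v_q=0$. By commutativity, $\Pi_*v_q=0$, and $\Pi_rv_q=0$ whenever $|r|>|s|$.
- If $|s|>n$, then $N\le C2^{\min(|q|,m)+2\ell}$.

In both cases, property 1, Lemma 9 and (4) give

$$V_p(Ev_q)\le m^CC^{m/\ell}\,2^{\min(|q|,m)+2\ell}\|v_q\|_p\le m^CC^{m/\ell}2^{2\ell}\,V_p(f).$$

Sum over the $(m+2)^2$ values of $q$ and recall that $\ell=\lceil\sqrt m\rceil$. ∎

### C.2. Lower Bounds in Theorems 3 and 4

Use smooth filters on lattices and Haar filters on nets. Let $n=m-C_1$ for a constant $C_1$ chosen below. Let $\mathcal H$ be the span of the ranges of $R\Delta_q$ with $|q|\le n$.

**Lemma 10** *Suppose a linear interpolator $E$ has inflation $\lambda$. Then there are $\Lambda\le m^C\lambda$ and a convolution operator $\bar T$ on $X$, acting on characters by $\bar T\chi=\tau(\chi)\chi$, such that:*

*(a) $\|\bar T\|_{p\to p}\le\Lambda$;*

*(b) $\tau(\chi)=1$ whenever $\chi\perp\mathcal H$;*

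*(c) $|\tau(\chi)|\le\Lambda\bigl(V_p(f)/N+\|\chi-Rf\|_p\bigr)$ for every $f\in W_p$.*

**Proof** Put $T=\sum_{|q|>n}R\Delta_qE$. By (4), $\|TRf\|_p\le m^C\lambda V_p(f)/N$. Taking $f=Lv$ gives $\|Tv\|_p\le m^C\lambda\|v\|_p$.

Let $\bar T$ be the average of the conjugates of $T$ by translations of $X$. It satisfies (a), and $\tau(\chi)=\langle T\chi,\chi\rangle$. Since $RE=I$, the range of $I-T$ lies in $\mathcal H$, which gives (b). For (c), use $|\tau(\chi)|\le\|T\chi\|_p$ and split $\chi=Rf+(\chi-Rf)$. ∎

We will test $\bar T$ on a product with many factors. Let $w$ take the values $3,-1,-1,-1$ with equal probability. For finite $p\ne2$,

$$\frac{d}{dt}\|w+t\|_p^p\Big|_{t=0}=\frac p4\,(3^{p-1}-3)\ne0.$$

After shifting and rescaling, we obtain $u$ with

$$\|u\|_p=1,\qquad\|u-\mathbb Eu\|_p=\rho>1.\tag{7}$$

Set $M=\lfloor\varepsilon\sqrt m\rfloor$, where the small constant $\varepsilon$ is chosen last. For some $\ell\ge cm/M$, we construct functions $F,F_0$ on $X$ with these properties:

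- $\|F\|_p\le2$ and $\|F_0\|_p\ge\rho^M/2$.
- $F$ is a combination of characters whose coefficients have absolute sum at most $C^M$.
- $F_0$ is a partial sum of this combination. Its terms have $\tau=1$, and the other terms have $|\tau|\le C\Lambda2^{-c\ell}$.

Together with (a), they imply

$$\rho^M/2\le\|\bar TF\|_p+\|\bar TF-F_0\|_p\le2\Lambda+C^{M+1}2^{-c\ell}\Lambda.\tag{8}$$

For small $\varepsilon$ the right side is at most $3\Lambda$. Hence $\lambda\ge m^{-C}\rho^M\ge e^{c\sqrt{\log N}}$, as required.

**Case 1: Sobol nets.** Take $C_1=3$. The characters are $\chi_\xi(z)=(-1)^{\xi\cdot z}$. If $\xi$ vanishes in positions $i+1,\dots,m-j$, then $\chi_\xi$ is constant on each box of shape $(i,j)$. Otherwise it has mean zero on each such box. By (b), $\tau(\chi_\xi)=1$ whenever $\xi$ has no three consecutive zeros.

Put $\ell=\lfloor m/M\rfloor$, and suppose instead that $\xi$ has $\ell$ consecutive zeros. Then $\chi_\xi$ is constant on the boxes of some shape of level $m-\ell$. On each box, multiply this constant by a product of trapezoids that rise from zero to one across boundary strips of relative width $\eta=2^{-\lfloor\ell/4\rfloor}$. The resulting field $f$ has $V_p(f)\le C2^{m-\ell}\eta^{-2}$. The strips are dyadic boxes of level at most $m$, so together they hold at most $4\eta N$ points. By (c),

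$$|\tau(\chi_\xi)|\le C\Lambda\bigl(2^{-\ell}\eta^{-2}+\eta^{1/p}\bigr)\le C\Lambda2^{-c\ell}.$$

Split $\{1,\dots,m\}$ into $M$ consecutive blocks of length at least $\ell$. Let $y_j(z)\in\mathbb F_2^2$ consist of the sums of the odd-indexed and of the even-indexed coordinates of $z$ in block $j$. Regard $u$ as a function on $\mathbb F_2^2$, and set

$$F=\prod_{j=1}^Mu(y_j),\qquad F_0=\prod_{j=1}^M\bigl(u(y_j)-\mathbb Eu\bigr).$$

The $y_j$ are independent and uniform, so $\|F\|_p=1$ and $\|F_0\|_p=\rho^M$. Expand each factor in characters. Within a block, the resulting frequencies are zero, alternating, or all ones. The terms of $F_0$ are those with no zero block, and they have no three consecutive zeros. Every other term has $\ell$ consecutive zeros. Thus (8) applies.

**Case 2: lattices.** A convolution operator has the same norm on $L^\infty(X)$ as on $L^1(X)$. If $p=\infty$, we therefore use exponent one in (7) and (8).

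Realize $u$ as a step function on $\mathbb T$, replace it by a Fejér mean of high order, and renormalize. Then (7) holds, with a new $\rho>1$, for a real trigonometric polynomial $u$ of fixed degree $H\ge1$. Fix an integer $b>9H^2/c_0$ and let $J=\lfloor\log_bN\rfloor-1$. Choose $C_1$ so that $2^{n+2}\le Nb^{-3}$. Then $\mathcal H$ lies in the span of the $Re_k$ with $\bar k_1\bar k_2\le Nb^{-3}$.

For $1\le i\le J$, Dirichlet's approximation theorem and (1) give integers $h_i,h_i'$ with

$$h_i\equiv ah_i'\pmod N,\qquad1\le h_i'\le Nb^{-i},\qquad c_0b^i\le|h_i|\le b^i.$$

Consider $\xi=\sum_{i=1}^J\sigma_ih_i$ with integers $|\sigma_i|\le H$. For each cut $0\le i\le J$ we have $\chi_\xi=Re_{k^{(i)}}$, where

$$k^{(i)}=\Bigl(\sum_{j\le i}\sigma_jh_j,\ \sum_{j>i}\sigma_jh_j'\Bigr),\qquad|k_1^{(i)}|\le2Hb^i,\quad|k_2^{(i)}|\le2HNb^{-i-1}.$$

If $i\ge1$ and $\sigma_i\ne0$, then also

$$|k_1^{(i)}|\ge(c_0b-2H)b^{i-1}>b^{i-1}.\tag{9}$$

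*If no $\sigma_i$ vanishes, then $\tau(\chi_\xi)=1$.* By (b), it suffices to exclude $\chi_\xi=Re_k$ with $\bar k_1\bar k_2\le Nb^{-3}$. Given such a $k$, take the least $i\ge1$ with $\bar k_1\le b^{i-1}$. Since $N<b^{J+2}$, we have $i\le J$. Since $\bar k_1>b^{i-2}$, we have $\bar k_2\le Nb^{-i-1}$. The vector $k'=k-k^{(i)}$ is nonzero by (9), satisfies $k'_1+ak'_2\equiv0\pmod N$, and has

$$\bar k_1'\,\bar k_2'\le(3Hb^i)(3HNb^{-i-1})<c_0N.$$

This contradicts (2).

*If $\sigma_{i+1}=\dots=\sigma_{i+\ell}=0$, then $|\tau(\chi_\xi)|\le C\Lambda b^{-\ell}$.* In this case $|k_2^{(i)}|\le2HNb^{-i-\ell-1}$. Hence $V_p(e_{k^{(i)}})\le CNb^{-\ell}$, and (c) applies.

Now split $\{1,\dots,J\}$ into $M+1$ consecutive blocks of length at least $\ell=\lfloor J/(M+1)\rfloor$. Let $\omega_j$ be the sum of the $h_i$ in block $j$, and set

$$F=\chi_{\omega_{M+1}}\prod_{j=1}^Mu(\omega_jx_1),\qquad F_0=\chi_{\omega_{M+1}}\prod_{j=1}^M\bigl(u(\omega_jx_1)-\mathbb Eu\bigr).$$

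Expanding the factors produces frequencies $\xi$ with $\sigma$ constant on blocks. The terms of $F_0$ are those with no zero block, so the two claims give the required values of $\tau$.

It remains to check the norms. As in (9), if block $j$ ends at index $i$, then $b^{i-1}\le|\omega_j|\le2b^i$. Thus $|\omega_{j-1}/\omega_j|$ and $|\omega_M|/N$ are at most $Cb^{-\ell}$.

Let $g$ be $|u|^p$ or $|u-\mathbb Eu|^p$, and put $G_j(t)=\prod_{i\le j}g(\omega_it)$. This function has Lipschitz constant at most $C^j|\omega_j|$. So $G_{j-1}$ varies by at most $C^jb^{-\ell}$ on each interval of length $1/|\omega_j|$, and

$$\Bigl|\int G_j-\int g\int G_{j-1}\Bigr|\le C^jb^{-\ell}.$$

Similarly, the mean of $G_M$ over the multiples of $1/N$ differs from $\int G_M$ by at most $C^Mb^{-\ell}$. Therefore

$$\|F\|_p^p=1+O(C^Mb^{-\ell}),\qquad\|F_0\|_p^p=\rho^{pM}+O(C^Mb^{-\ell}).$$

The errors tend to zero when $\varepsilon$ is small, so (8) applies. ∎

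### C.3. Upper Bounds in Theorem 5

We use the matrix Bernstein inequality (Tropp, 2012). If $Y_i$ are independent, centered, self-adjoint $k\times k$ matrices with $\|Y_i\|\le B$ and $\|\sum\mathbb EY_i^2\|\le\sigma^2$, then

$$\Pr\Bigl(\Bigl\|\sum Y_i\Bigr\|\ge t\Bigr)\le2k\exp\Bigl(-\frac{t^2}{2\sigma^2+2Bt/3}\Bigr).$$

**Proof** Use smooth filters. Let $n=m-\ell$, with $\ell\ge d$ chosen below, and put

$$S_0=\sum_{|q|\le n}\Delta_q,\qquad S=\sum_{|q|\le n+d}\Delta_q.$$

We have $\Delta_{q'}\Delta_q=0$ unless $q_i'\le q_i+1$ for all $i$, so $SS_0=S_0$. Let $K$ be the real, even kernel of $S$. Write $K_x=K(\cdot-x)$, and define

$$Av=\frac1N\sum_{x\in X}v(x)K_x,\qquad D=S^2-ARS.$$

By (3), the operators $S_0,S,RS,A,D$ have norm at most $m^C$ between their respective $L^p$ spaces, for all $1\le p\le\infty$. The kernel bounds also give $\|K\|_2\le m^C2^{n/2}$ and $V_p(Sg)\le m^CN\|g\|_p$. None of these constants depends on $\ell$.

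The operator $ARS=N^{-1}\sum_x\langle\cdot,K_x\rangle K_x$ has expectation $S^2$ and acts on a space of dimension at most $m^CN$. Matrix Bernstein applies with $B,\sigma^2\le m^C2^{-\ell}$. With probability $1-O(1/N)$, it gives

$$\|D\|_{2\to2}\le m^C2^{-\ell/2}.\tag{10}$$

We next find $\gamma\ge1$ with $\|(I-D)^{-1}\|_{p\to p}\le\gamma$.

*For $1<p<\infty$,* Riesz–Thorin interpolation gives $\|D\|_{p\to p}\le m^C2^{-c\ell}$. This is at most $1/2$ when $\ell$ is a large multiple of $\log m$, and we take $\gamma=2$.

*For $p=1$,* take $\ell=\lceil\sqrt{m\log m}\rceil$, so that (10) is at most $2^{-\ell/3}$. The bound on $\|K\|_2$ gives $\|D\|_{1\to2}\le m^C\sqrt N$. For $j=\lceil3m/\ell\rceil+1$ it follows that

$$\|D^j\|_{1\to1}\le\|D\|_{2\to2}^{j-1}\,\|D\|_{1\to2}\le1/2.$$

Since $(I-D)^{-1}=(I-D^j)^{-1}\sum_{i<j}D^i$, we may take $\gamma=m^{Cm/\ell}$.

Finally define

$$Q=S(I-D)^{-1}A,\qquad E=Q+L(I-RQ).$$

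Then $RE=I$ and $V_p(Ev)\le m^C\gamma N\|v\|_p$. From $SS_0=S_0$ we get $(I-D)S_0=ARS_0$. Hence $QRS_0=S_0$ and $ERS_0=S_0$, so

$$ERf=S_0f+ER(f-S_0f).$$

The first term has variation at most $m^CV_p(f)$, because $S_0$ commutes with derivatives. By (4), $\|R(f-S_0f)\|_p\le m^C2^{-n}V_p(f)$. Therefore $\lambda_p(X)\le m^C2^\ell\gamma$, which gives both upper bounds. ∎

### C.4. Lower Bound in Theorem 5

Here there is no group to average over. We show instead that a vector with small sums on large boxes must spread its mass.

**Proof** Let $E$ be linear with inflation $\lambda$ in $V_1$. Use Haar filters, and take the largest $n$ with $(m+1)^d2^n\le N/4$. The matrix $T=\sum_{|q|>n}R\Delta_qE$ satisfies $\operatorname{rank}(I-T)\le N/4$. By (4) and (6), there is $\Lambda\le m^C\lambda$ such that

$$\sum_{x\in X}\Bigl|\sum_{y\in B\cap X}T_{xy}\Bigr|\le\Lambda\qquad\text{for every box }B.\tag{11}$$

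In particular, each column has absolute sum at most $\Lambda$.

*The rows have large entries.* At least $3N/4$ rows have absolute sum at most $4\Lambda$. The corresponding principal submatrix differs from the identity by rank at most $N/4$, so it fixes every vector in a subspace of dimension at least $N/2$. Its squared Frobenius norm is therefore at least $N/2$, and

$$N/2\le4\Lambda\sum_x\max_y|T_{xy}|.\tag{12}$$

*The rows are spread out.* Put $\ell=\lceil\sqrt m\rceil$ and $M=\lfloor m/(3\ell)\rfloor$. Let $Y$ be the set of points that share a dyadic box of some shape $(i,m+2\ell-i,0,\dots,0)$ with another point. Then $\mathbb E|Y|\le CmN2^{-2\ell}$. By Markov's inequality, we may assume $|Y|\le N2^{-\ell}$.

Regard $\nu\in\mathbb C^X$ as a measure, and fix $y\in X$. For $0\le j\le M$, let $U_j$ be the dyadic strip of shape $(m+2\ell-3\ell j,0,\dots,0)$ containing $y$. For $j\ge1$, let $\mathcal B_j$ be the partition of $\mathbb T^d$ into the $2^{m-\ell}$ boxes of shape

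$$\bigl(m+2\ell-3\ell j,\ 3\ell(j-1),\ 0,\dots,0\bigr).$$

If $B\in\mathcal B_j$ lies in $U_j$, then $B\cap U_{j-1}$ has level $m+2\ell$. If this intersection contains a point of $X\setminus Y$, it contains no other point. Consequently,

$$|\nu|(B\setminus U_{j-1})\ge|\nu(B\cap U_{j-1})|-|\nu(B)|\ge|\nu|\bigl((B\cap U_{j-1})\setminus Y\bigr)-|\nu(B)|.$$

Summing over these boxes shows that the mass nearly doubles:

$$|\nu|(U_j)\ge2|\nu|(U_{j-1})-|\nu|(Y)-\sum_{B\in\mathcal B_j}|\nu(B)|.$$

Iterating from $|\nu(y)|\le|\nu|(U_0)$, we obtain

$$\max_y|\nu(y)|\le2^{-M}|\nu|(X)+|\nu|(Y)+\sum_{j=1}^M2^{-j}\sum_{B\in\mathcal B_j}|\nu(B)|.$$

Apply this to every row of $T$ and sum. By (11),

$$\sum_x\max_y|T_{xy}|\le\Lambda\bigl(2^{-M}N+|Y|+2^{m-\ell}\bigr)\le C\Lambda N2^{-\sqrt m/3}.$$

Comparison with (12) gives $\Lambda^2\ge c\,2^{\sqrt m/3}$, and hence $\lambda\ge e^{c\sqrt{\log N}}$. ∎

## Appendix D. Limitations

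**Remaining gaps** The constants in the exponents do not match. For Sobol nets with $1<p<\infty$, $p\ne2$, we prove only the lower bound. For Monte Carlo points at $p=1$, the two exponents differ by a factor of $\sqrt{\log\log N}$. Our matching bounds are planar, and the order for QMC sets in higher dimensions remains open.

**Boundaries** Theorem 4 and the lower bound in Theorem 5 use only Haar filters, so their proofs also apply to nonperiodic fields on the cube. The other bounds are proved only for periodic fields.

**Practical sample sizes** The results are asymptotic and concern worst-case fields. The lower bounds lose powers of $\log N$, and they give no useful numerical estimate at the few thousand points used in NF-Net experiments.

**Low discrepancy without group structure** We do not know whether a single point set can have both low discrepancy and polylogarithmic inflation for some $p\ne2$. Such a set would serve equally well for integration and for linear interpolation.
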